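# The Number of Extra Steps That Makes Probabilistic Planning Tractable in Domains with Few States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for small plans in flat, completely observable probabilistic domains with $d$ states. The planner is given a size bound $z$ in unary. It may exceed the bound by a few steps, but its plan must be at least as likely to reach the goal as the best plan with $z$ steps. For acyclic plans and every fixed $d\ge 5$, we show that this task is NP-hard with $\lfloor (d-5)/12\rfloor$ extra steps, even with five actions. In particular, acyclic plan existence is NP-complete with five states. The bound is tight up to a constant factor: with $d$ extra steps, the task can be solved in time $N^{O(d^2)}$ on inputs of length $N$, with no loss of value. The exponent must grow with $d$ unless FPT = W[1]. For totally and partially ordered plans, five states make the task NP-hard however many extra steps are allowed.

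## 1. Introduction

A plan for an uncertain environment is judged by its chance of success and by its size. Littman, Goldsmith, and Mundhenk (1998) showed that asking for both changes the complexity of planning. In a flat, completely observable domain, dynamic programming finds the best plan of a given *depth* in polynomial time (Papadimitriou & Tsitsiklis, 1987). Deciding whether a good acyclic plan with a given *number of steps* exists is NP-complete (Littman et al., 1998, Theorem 2). The difficulty is that several states may have to share one step, and hence one action.

For looping plans, those authors also showed where the difficulty ends. The problem is in P once the size bound reaches the number of states or the number of actions (their Theorem 7). So it is easy when the number of states is fixed, and one extra step per state always makes it easy. They gave no such result for acyclic plans. Their reduction uses a number of states that grows with the formula being encoded, and it depends on an exact size bound.

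This paper asks how far their hardness result can be pushed in these two directions. Does it hold with a fixed number $d$ of states? If so, how many extra steps must the planner be granted before it disappears? Dynamic programming uses one step for each state and stage, so it matches the best $z$-step plan with $dz$ steps. We know of no better general guarantee in terms of $d$.

We show that, unless P = NP, the number of extra steps needed is $\Theta(d)$, independent of $z$. Hardness holds with five states, and it survives one extra step for every twelve further states. On the other hand, for fixed $d$, a polynomial-time algorithm always matches the best $z$-step plan with $z+d$ steps. The algorithm loses no value at all, although the competing plans may differ in value by exponentially small amounts.

The closest work on a fixed number of states concerns probabilistic automata, whose input words correspond to totally ordered plans. Their emptiness problem is undecidable in fixed dimension (Blondel & Canterini, 2003), and it is NP-hard in fixed dimension even with two commuting matrices (Bell & Semukhin, 2021). These results do not cover plans that can branch on the state. We borrow two classical devices from that field: storing a binary fraction in a probability (Rabin, 1963), and using products of automata to test an equation (see Paz, 1971). Lusena, Goldsmith, and Mundhenk (2001) studied the approximation of plan value, mainly under partial observability.

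Our algorithm thins a dynamic program on a geometric grid, a standard way to approximate values (Ibarra & Kim, 1975; Papadimitriou & Yannakakis, 2000). The new part is to place the grid so that $d$ extra steps win back all of the rounding error.

### 1.1 Domains and Plans

We use the model of Littman et al. (1998). A flat domain $M=\langle\mathcal S,s_0,\mathcal A,t,\mathcal G\rangle$ has $d=|\mathcal S|$ states, an initial state $s_0$, a set of actions, rational transition probabilities $t(s,a,s')$, and a set of goal states. We write $T_a$ for the matrix of action $a$, and $g$ for the indicator vector of $\mathcal G$. Inequalities and maxima of vectors are taken coordinatewise.

A *plan* is a directed graph whose nonterminal steps are labeled with actions. After an action is executed, the next step is chosen as a function of the current step and the new state. The *size* of a plan is its number of nonterminal steps. Its *value* is the probability that a goal state is reached, so we may assume that goal states are absorbing.

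A plan is *acyclic* if its graph has no cycle, and *totally ordered* if its graph is a path. *Looping* plans may have cycles. A *partially ordered* plan stands for the set of its linear extensions, and its value is the best, worst, or average value in that set.

A *listing* of an acyclic plan is the word formed by its actions in some topological order. We use one fact repeatedly: the actions performed in any execution form a subsequence of the listing.

### 1.2 Example Domain

Consider an angler whose hook is **empty** or **baited**. The action bait turns **empty** into **baited**. The action cast, applied in **baited**, reaches the goal with probability $1/2$ and otherwise returns to **empty**. In all other cases the actions do nothing.

Starting from **empty**, the best acyclic plan with $z$ steps has value $1-2^{-\lfloor z/2\rfloor}$. When $z$ is even, one extra step is worthless, but two extra steps halve the probability of failure. An improvement may thus require a whole walk through the state space.

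Both of our main results come from this effect. The lower bound makes every useful walk long. The upper bound shows that a walk without repeated states is always enough.

### 1.3 Decision Problems

An instance consists of a domain $M$, a size bound $z\ge1$ written in unary, and a threshold $\theta$. Its length in bits is $N$. Littman et al. keep $z$ below the size of the domain by padding. Writing $z$ in unary serves the same purpose without changing the number of states or actions.

The *plan-existence problem with surplus $m$* is to distinguish two cases:

- **Yes:** some plan of size at most $z$ has value greater than $\theta$.
- **No:** every plan of size at most $z+m$ has value at most $\theta$.

Surplus 0 gives ordinary plan existence. An algorithm that finds a plan of size $z+m$ as good as the best plan of size $z$ solves the problem with surplus $m$, since its output can be evaluated in polynomial time. Our lower bounds therefore apply to this search task as well.

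Besides P and NP, we use the parameterized classes FPT and W[1]. A W[1]-hard problem with parameter $d$ has no algorithm running in time $f(d)N^{O(1)}$, for computable $f$, unless FPT = W[1].

### 1.4 Results Summary

Table 1 lists the results. Its first row follows from Theorem 7 of Littman et al. (1998) when $z\ge d$, and from exhaustive search when $z<d$.

| Plan Type | Number of States $d$ | Surplus | Complexity | Reference |
|---|---|---|---|---|
| looping | fixed | 0 | in P | Littman et al. (1998) |
| acyclic | fixed, $d\ge5$ | $\lfloor (d-5)/12\rfloor$ | NP-hard | Theorem 2 |
| acyclic | fixed | $d$ | in P | Theorem 3 |
| acyclic | parameter | any computable function of $d$ | W[1]-hard | Theorem 9 |
| acyclic | unbounded | any polynomial in $d$ | NP-hard | Theorem 9 |
| totally or partially ordered | 5 | unlimited | NP-hard | Theorem 10 |

Table 1: Plan existence with a surplus in flat domains

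The hard instances have probabilities with polynomially many bits, and the values in their Yes and No cases are exponentially close. For acyclic plans and fixed $d$, such small gaps are unavoidable unless P = NP. Rounding the vectors of Lemma 1 below to multiples of $\varepsilon/z$ approximates the best value within $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$.

Two of the reductions start from a problem that we call DIGIT-SUM. An instance consists of positive integers $\gamma_1,\dots,\gamma_4$ and $B$ in binary, and a length $n$ in unary. For a word $x=x_1\cdots x_k$ over $\{1,2,3,4\}$, let
$$L(x)=\sum_{i=1}^k\gamma_{x_i}2^{i-1}.$$
The Appendix shows that it is NP-hard to distinguish instances in which $L(x)=B$ for some word of length $n$ from instances in which $L(x)\ne B$ for all words of all lengths.

## 2. Acyclic Plans

We first describe the best acyclic plan with a given listing. For an action $a$ and a vector $X\in\mathbb R^{\mathcal S}$, define
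$$F_aX=\max(X,\;T_aX).$$
For a word $w=a_1\cdots a_z$, let $V^w=F_{a_1}\cdots F_{a_z}g$. This is value iteration in which each stage offers just one action, and each state may decline it.

**Lemma 1** *The largest value of an acyclic plan of size at most $z$ is $\max_{|w|=z}V^w(s_0)$. Given $w$, a plan of size at most $|w|$ and value $V^w(s_0)$ can be built in polynomial time.*

**Proof:** Let $V_i=F_{a_{i+1}}\cdots F_{a_z}g$, so that $V^w=V_0\ge V_1\ge\dots\ge V_z=g$.

Suppose that a plan has listing $w$. By downward induction on $i$, if it is in state $s$ at a step numbered above $i$, or at a terminal step, then it succeeds with probability at most $V_i(s)$. Indeed, step $j>i$ gives at most $T_{a_j}V_j(s)\le V_{j-1}(s)\le V_i(s)$. A shorter listing can be padded without decreasing $V^w$.

Conversely, create steps $1,\dots,z$ labeled $a_1,\dots,a_z$. On seeing $s$ after step $i$, go to the first step $j>i$ with $V_{j-1}(s)>V_j(s)$, or terminate if there is none. Choose the initial step by the same rule, with $i=0$ and $s=s_0$. For the chosen $j$ we have $V_i(s)=T_{a_j}V_j(s)$, so the same induction gives equality. ∎

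### 2.1 A Small Surplus

Our reductions compare two numbers with the following device. For $y\in[0,1]$ and bits $b_1,b_2$, put
$$\varphi_y(b_1+b_2)=\tfrac12+\tfrac14(b_1-y)(b_2-y).$$
This defines a function on $\{0,1,2\}$ with values in $[1/4,3/4]$. If the bits are independent and each equals 1 with probability $p$, then
$$\mathrm E\,\varphi_y(b_1+b_2)=\tfrac12+\tfrac14(p-y)^2. \tag{1}$$

**Theorem 2** *For every fixed $m\ge0$, the plan-existence problem with surplus $m$ for acyclic plans is NP-hard in flat domains with $12m+5$ states and five actions. In the Yes case, the plan can be taken to be totally ordered.*

**Proof:** We reduce from DIGIT-SUM. Let $\Gamma$ be the least power of two that is at least $B$ and every $\gamma_j$. Put $y=B/(\Gamma2^n)$ and $\ell=m+1$.

Consider a random bit that responds to the letter $j$ as follows. With probability $1/2$ it keeps its value. Otherwise it is redrawn, and it becomes 1 with probability $\gamma_j/\Gamma$. If it starts at 0 and reads a word $x$ of length $n$, then it ends at 1 with probability
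$$p(x)=L(x)/(\Gamma2^n).$$
The number of ones among two independent such bits is a Markov chain on $\{0,1,2\}$. Let $R_j$ be its matrix for the letter $j$.

The domain has three *core* states $q_0,q_1,q_2$, and it starts in $q_0$. It also has the states $(q_i,j,k)$ for $1\le j\le4$ and $1\le k\le m$, an absorbing goal state, and an absorbing dead state. This makes $12m+5$ states. The actions are $1,2,3,4$ and finish.

- In $q_i$, action $j$ begins a *run*, which is completed by $\ell$ consecutive applications of $j$ in all. The states $(q_i,j,k)$ count these applications. Any other action during the run leads to the dead state.
- The application that completes the run leads to the goal with probability $3/4$. Otherwise it leads to a core state drawn from row $i$ of $R_j$.
- In $q_i$, finish leads to the dead state with probability $\varphi_y(i)/4$, and to the goal otherwise.

For a word $x$ of length $n$, let $\hat x=x_1^{\ell}\cdots x_n^{\ell}\,\mathsf{finish}$. This word has length $z=n\ell+1$. By Equation 1, the totally ordered plan $\hat x$ fails with probability
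$$4^{-(n+1)}\left(\tfrac12+\tfrac14(p(x)-y)^2\right). \tag{2}$$
Put $\xi=(\Gamma2^n)^{-2}$ and $\theta=1-4^{-(n+1)}(1/2+\xi/8)$. If $L(x)=B$, then $\hat x$ has value greater than $\theta$.

Now suppose that $L(x)\ne B$ for every $x$, so that $(p(x)-y)^2\ge\xi$ for all $x$ of length $n$. Take an acyclic plan whose listing $w$ has length at most $z+m=(n+1)\ell$.

First, we claim that at most one word $\hat x$ is a subsequence of $w$. Suppose there are two, and embed each as far to the left as possible. Their common prefix of complete runs occupies the same positions. Then one word continues with $j^\ell$ and the other with $j'^{\,\ell}$, where $j\neq j'$. Say that the block $j'^{\,\ell}$ ends later. The $\ell$ positions of the block $j^\ell$ are then unused by the second word. Hence $|w|\ge z+\ell$, a contradiction.

Next, we express the failure probability as an expected weight. Run the plan in a modified domain in which every completed run returns to a core state according to $R_j$, and in which finish ends the execution. Give an execution with $r$ completed runs the weight $4^{-(r+1)}\varphi_y(i)$ if it applies finish in $q_i$, and the weight $4^{-r}$ if it stops or dies in any other way. The expected weight is the probability that the plan fails in the original domain.

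Call an execution *full* if it applies finish in a core state after exactly $n$ runs. Because $|w|\le(n+1)\ell$, every execution has $r\le n+1$, and one that applies finish has $r\le n$. Since $\varphi_y\ge1/4$, every execution that is not full has weight at least $4^{-(n+1)}$. If $w$ contains no $\hat x$, then no execution is full, and the value is below $\theta$.

Otherwise, let $\hat x$ be the unique such subsequence. Draw in advance a trajectory of the chain under $R_{x_1},\dots,R_{x_n}$, starting at 0 and ending at some $i^*$. Use it for the moves of the domain as long as the plan's runs are $x_1,x_2,\dots$ in order, and use fresh randomness after any deviation. This does not change the distribution of executions.

A full execution must perform $\hat x$, so its weight is $4^{-(n+1)}\varphi_y(i^*)$. Every other execution has at least this weight, since $\varphi_y\le1$. The failure probability is therefore at least the quantity in Equation 2, and the value is below $\theta$. ∎

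Adding unreachable states gives the second row of Table 1. Acyclic plan existence is in NP, so the case $m=0$ shows that it is NP-complete with five states and five actions.

### 2.2 One Extra Step per State

The surplus in Theorem 2 cannot be improved by more than a constant factor, unless P = NP.

**Theorem 3** *Given a flat domain with $d$ states and a bound $z$ in unary, one can find in time $N^{O(d^2)}$ an acyclic plan of size at most $z+d$ whose value is at least that of every acyclic plan of size at most $z$.*

The proof measures, at each state, how much an optimal word would gain from a short walk placed in front of it. We show that this gain also controls how precisely the word has to be computed. When the gain is large, coarse rounding is affordable. When it is small, the optimal value vector is very close to one of a few vectors that we can list in advance.

Fix, for the analysis, a word $w=a_1\cdots a_z$ that maximizes $V^w(s_0)$. Define $V_0,\dots,V_z$ as in Lemma 1, and write $V=V_0$.

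Let $P_i$ be the stochastic matrix whose row $s$ is taken from $T_{a_i}$ if $V_{i-1}(s)>V_i(s)$, and from the identity matrix otherwise. Then
$$V_{i-1}=P_iV_i,\qquad\text{and}\qquad F_{a_i}X\ge P_iX\ \text{ for every }X. \tag{3}$$
Write $\Pi_i=P_1\cdots P_i$, with $\Pi_0$ the identity.

Let $Q$ be the product of the denominators of the transition probabilities, and set
$$\eta=Q^{-(z+d)},\qquad K=(3z+1)^d.$$
For a word $u$ of length at most $z+d$, every entry of $V^u$ is an integer multiple of $\eta$. Also, $\log(1/\eta)=O(N^2)$.

Define the immediate gain and loss relative to $V$ by
$$r(s)=\max\bigl(0,\ \max_aT_aV(s)-V(s)\bigr),\qquad \mathrm{loss}(s,a)=\max\bigl(0,\ V(s)-T_aV(s)\bigr).$$
A *walk* is a sequence $u_0,b_0,u_1,\dots,b_{k-1},u_k$ of states and actions. We assign it a *score* recursively. The walk consisting of $u$ alone scores $r(u)$. A walk that goes from $u$ to $u'$ by action $b$, and continues with a walk of score $\sigma$, scores
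$$t(u,b,u')\,\sigma-2\,\mathrm{loss}(u,b).$$
Losses are counted twice to leave a margin for rounding errors. Let $H(s)$ be the supremum of the scores of walks from $s$, and let $h(s)=H(s)+\eta$.

**Lemma 4** *The score $H(s)$ is attained by a walk with distinct states. Moreover, $r\le H\le1$, and for all $s,a,u$,*
$$t(s,a,u)\,H(u)\le H(s)+2\,\mathrm{loss}(s,a). \tag{4}$$
*The same inequality holds with $h$ in place of $H$.*

**Proof:** Suppose that a walk visits $u$ twice, and that its part from the second visit scores $\sigma$. Its part from the first visit then scores at most $\max(\sigma,0)\le\max(\sigma,r(u))$. We can therefore delete the cycle, or stop at the first visit, without lowering the score. This proves the first claim.

The bounds on $H$ follow from $0\le r\le1$. Equation 4 follows by prefixing $s,a$ to a best walk from $u$. It extends to $h$ because $t(s,a,u)\eta\le\eta$. ∎

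The next lemma is the center of the argument. It says that the gain available at the start of the plan bounds, up to a factor $K$, the gains at all the states that the plan later visits.

**Lemma 5** *We have $\sum_{i=0}^z\Pi_ih\le Kh$. Also, $\Pi_i(V-V_i)\le Kh$ for every $i$.*

**Proof:** Fix a state $s$. Let $x_0=s,x_1,\dots,x_z$ be the Markov chain with transition matrices $P_1,\dots,P_z$, and put
$$\Delta_i=(P_iV-V)(x_{i-1}).$$
Write $\Delta_i^+$ and $\Delta_i^-$ for its positive and negative parts. Then $\Delta_i^+\le h(x_{i-1})$. By Lemma 4, for every state $u$,
$$P_i(x_{i-1},u)\,h(u)\le h(x_{i-1})+2\Delta_i^-. \tag{5}$$
This inequality is immediate when the row of $P_i$ is an identity row.

Let $\tau\le z$ be a stopping time. By Equation 3, $V_i(x_i)$ is a martingale, so $\mathrm E\,V_\tau(x_\tau)=V(s)$. We also have $\mathrm E\,V(x_\tau)=V(s)+\mathrm E\sum_{i=1}^{\tau}\Delta_i$. Subtracting gives
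$$\mathrm E\,(V-V_\tau)(x_\tau)+\mathrm E\sum_{i=1}^{\tau}\Delta_i^-=\mathrm E\sum_{i=1}^{\tau}\Delta_i^+\le\mathrm E\sum_{i=0}^{\tau-1}h(x_i). \tag{6}$$
Both terms on the left are nonnegative.

List the states as $u_1,\dots,u_d$ in nondecreasing order of $h$, and let $s=u_{k_0}$. For $k\ge k_0$, let $\tau_k$ be the first time that the chain is outside $\{u_1,\dots,u_k\}$, or $z+1$ if this never happens. Define
$$S_k=\mathrm E\sum_{i=0}^{\tau_k-1}h(x_i).$$
Clearly $S_{k_0}\le(z+1)h(s)$.

Let $\rho$ be the probability that $\tau_k\le z$ and $x_{\tau_k}=u_{k+1}$. Only in this event does the sum defining $S_{k+1}$ have more terms than the sum defining $S_k$. It then has at most $z$ more terms, each at most $h(u_{k+1})$. Thus
$$S_{k+1}\le S_k+z\,\rho\,h(u_{k+1}).$$
Apply Equations 5 and 6 with $\tau=\min(\tau_k,z)$:
$$\rho\,h(u_{k+1})=\mathrm E\sum_{i=1}^{\tau}P_i(x_{i-1},u_{k+1})\,h(u_{k+1})\le\mathrm E\sum_{i=1}^{\tau}\bigl(h(x_{i-1})+2\Delta_i^-\bigr)\le3S_k.$$
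It follows that $S_{k+1}\le(3z+1)S_k$, and so $S_d\le Kh(s)$. This is the first claim. The second follows from the first and Equation 6 with $\tau=i$. ∎

We can now locate $V$ to within a multiple of $h$ without knowing $w$. A *cost vector* $c$ assigns to each state an integer power of two in the interval $[\eta,2]$. There are $N^{O(d)}$ cost vectors. For each one, run value iteration with all actions available and with a charge of $c(s)$ for acting in $s$:
$$C_z=g,\qquad C_{i-1}=\max\bigl(C_i,\ \max_aT_aC_i-c\bigr).$$
The *anchor* of $c$ is the vector $U_c=C_0+(2K+1)c$. It is computable in polynomial time.

**Lemma 6** *Some anchor $U$ satisfies $h\le U-V\le5Kh$.*

**Proof:** Round each entry of $h$ up to a power of two. This gives a cost vector with $h\le c\le2h$.

Since $g\le V$ and $T_aV-c\le V$ for all $a$, induction gives $C_0\le V$. On the other hand, $C_{i-1}\ge P_iC_i-c$. By Equation 3 and Lemma 5,
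$$C_0\ge\Pi_zg-\sum_{i=0}^{z-1}\Pi_ic\ge V-2Kh.$$
Adding $(2K+1)c$ gives $h\le U_c-V\le(4K+2)h\le5Kh$. ∎

The last lemma shows that an error proportional to $h$ can be repaired with $d$ steps. Put $\varepsilon=1/(2d^2)$.

**Lemma 7** *If $X\ge V-\varepsilon h$, then there is a word $b_0\cdots b_k$ of length at most $d$, possibly empty, such that $F_{b_0}\cdots F_{b_k}X(s_0)>V(s_0)-\eta$.*

**Proof:** If $H(s_0)=0$, the empty word works.

Otherwise, take a best walk $u_0,b_0,\dots,u_k$ from $u_0=s_0$ with distinct states, so that $k+1\le d$. Its score is positive. Hence its transition probabilities are positive, and each of its suffixes is a best walk with positive score. Choose $b_k$ with
$$T_{b_k}V(u_k)-V(u_k)=r(u_k)=H(u_k).$$
Write $\lambda_j=\mathrm{loss}(u_j,b_j)$ and $D_j=H(u_j)+2\lambda_j$. Then $\lambda_k=0$, and for $j<k$ we have $D_j=t(u_j,b_j,u_{j+1})H(u_{j+1})$. Summing Equation 4 over the $d$ possible successors gives
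$$T_{b_j}h(u_j)\le dD_j+\eta. \tag{7}$$

Let $Y_{k+1}=X$ and $Y_j=F_{b_j}Y_{j+1}$. Every $Y_j$ is at least $V-\varepsilon h$. Put $\alpha_j=1-(k+1-j)d\varepsilon$, which is at least $1/2$. We claim that
$$Y_j(u_j)\ge V(u_j)+\alpha_jH(u_j)-(k+1-j)\varepsilon\eta.$$

For $j=k$, this follows from the choice of $b_k$ and Equation 7. For $j<k$, use the claim at the successor $u_{j+1}$, and use the bound $V-\varepsilon h$ at all other successors:
$$\begin{aligned}
Y_j(u_j)&\ge V(u_j)-\lambda_j-\varepsilon(dD_j+\eta)+\alpha_{j+1}D_j-(k-j)\varepsilon\eta\\
&=V(u_j)+\alpha_jD_j-\lambda_j-(k+1-j)\varepsilon\eta.
\end{aligned}$$
Since $2\alpha_j\lambda_j\ge\lambda_j$, the claim follows. At $j=0$ it gives $Y_0(s_0)\ge V(s_0)-d\varepsilon\eta>V(s_0)-\eta$. ∎

**Proof of Theorem 3:** Let $\delta$ be the largest power of two that is at most $\varepsilon/(18K^2)$. Divide every interval $[2^j,2^{j+1})$ into $1/\delta$ equal parts. Two numbers in the same part differ by a factor of at most $1+\delta$.

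Given an anchor $U$, define the *cell* of a vector $X$ to be the list, over all states $s$, of the parts containing $\max(U(s)-X(s),\eta)$. For each anchor, the algorithm does the following.

1. Let $W_z$ contain only the empty word.
2. For $i=z,\dots,1$, form all words $au$ with $a\in\mathcal A$ and $u\in W_i$. Compute the vectors $V^{au}$ exactly, and let $W_{i-1}$ contain one of these words for each cell that occurs.
3. Prefix every word of length at most $d$ to every word of $W_0$.

Among all words produced, it selects one that maximizes $V^u(s_0)$, and it returns the plan given by Lemma 1. This plan has size at most $z+d$.

The numbers that determine the cells lie between $\eta$ and $O(K)$. Each coordinate therefore has $O(\delta^{-1}\log(K/\eta))=N^{O(d)}$ possible parts, and there are $N^{O(d^2)}$ cells. There are $N^{O(d)}$ anchors and prefixes, and all numbers have polynomially many bits. The running time is $N^{O(d^2)}$.

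For correctness, consider the anchor $U$ of Lemma 6. Define nonnegative error vectors by
$$e_z=0,\qquad e_{i-1}=(1+\delta)P_ie_i+\delta(U-V_{i-1}).$$
We show by downward induction that $W_i$ contains a word whose vector $X_i$ satisfies $X_i\ge V_i-e_i$. This is true for $i=z$.

Given $X_i$, the algorithm generates $Y=F_{a_i}X_i$. By Equation 3, $Y\ge V_{i-1}-P_ie_i$. Since $U-V_{i-1}\ge U-V\ge h\ge\eta$, we have
$$\max(U-Y,\eta)\le U-V_{i-1}+P_ie_i.$$
The vector $X_{i-1}$ that is kept for the cell of $Y$ thus satisfies
$$U-X_{i-1}\le(1+\delta)(U-V_{i-1}+P_ie_i).$$
This is the required inequality $X_{i-1}\ge V_{i-1}-e_{i-1}$.

Now unroll the recurrence. Using $(1+\delta)^z\le3$, Lemmas 5 and 6, and $z\le K$, we obtain
$$e_0\le3\delta\sum_{i=0}^{z-1}\Pi_i\bigl((U-V)+(V-V_i)\bigr)\le3\delta\,(5K^2+zK)\,h\le\varepsilon h.$$
By Lemma 7, step 3 produces a word $u$ with $V^u(s_0)>V(s_0)-\eta$. Both values are multiples of $\eta$, so $V^u(s_0)\ge V(s_0)$. ∎

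Running the algorithm for $z=1,2,\dots$ gives an additive approximation of the smallest plan size.

**Corollary 8** *Suppose that a flat domain with $d$ states has an acyclic plan of value greater than $\theta$, and that the smallest one has $z^*$ steps. Then such a plan with at most $z^*+d$ steps can be found in time $(N+z^*)^{O(d^2)}$.*

### 2.3 Many States

For looping plans, a surplus of $d$ gives a polynomial-time algorithm even when $d$ grows. Acyclic plans behave differently.

**Theorem 9** *For every computable function $m$, the plan-existence problem with surplus $m(d)$ for acyclic plans in flat domains is W[1]-hard with parameter $d$. If $m$ is a polynomial and $d$ is unbounded, the problem is NP-hard.*

**Proof:** We reduce from CLIQUE, which is NP-hard (Karp, 1972) and W[1]-hard in the clique size (Downey & Fellows, 1995). Let the graph have vertices $1,\dots,\nu$ and at least one edge, and let the clique size be $k\ge3$. The domain will have $O(k^5)$ states, and the reduction will take time polynomial in $\nu$, $k$, and the surplus $m$. This proves both statements.

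There is one *layer* for each of the $J=\binom k2$ pairs $\{i,i'\}\subseteq\{1,\dots,k\}$, and the layers are put in a fixed order. An action of layer $\{i,i'\}$ assigns two adjacent vertices to the indices $i$ and $i'$. A *round* consists of one action from each layer, in order.

A *check* consists of two layers and an index that they share. Let $C=O(k^3)$ be the number of checks. A round that passes every check, in the sense that both layers give the index the same vertex, describes a $k$-clique.

Every round begins in $s_0$. Its first transition draws a check uniformly at random and also processes the first action. During the round, the state records the next layer, the check, and a count in $\{0,1,2\}$. An action of the wrong layer leads to an absorbing dead state. Otherwise, the transitions are as follows.

- If the earlier layer of the check gives its index the vertex $v$, the count is set to the sum of two independent bits with bias $v/\nu$.
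- If the later layer gives the index the vertex $v'$, the execution continues with probability $\varphi_{v'/\nu}(\text{count})$, and otherwise moves to the goal.
- An execution that survives the last layer returns to $s_0$ with probability $\lambda=2\cdot8^{-J}$, and otherwise moves to the goal.

There are $O(JC)=O(k^5)$ states. Put $\xi=1/(2C\nu^2)$. By Equation 1, a fixed round returns to $s_0$ with probability $8^{-J}$ if it passes every check, and with probability at least $8^{-J}(1+\xi)$ if it does not.

Let $z=J(6m+2)/\xi$ and $\theta=1-\frac32\,8^{-z}$. If there is a clique, repeating its round $z/J$ times fails with probability $8^{-z}$. This plan has value greater than $\theta$.

Suppose there is no clique, and put $\beta=\frac18\left(1+\frac{\xi}{2J}\right)$. Then $\beta\le1/4$ and $\beta^J\le8^{-J}(1+\xi)$. Fix a listing. We claim that a plan that is in $s_0$, with only the last $j$ listed steps available, fails with probability at least $\beta^j$.

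This is clear for $j=0$. For $0<j<J$, no round can be completed, so the plan fails with probability at least $1/4\ge\beta^j$.

For $j\ge J$ we use induction. As in Theorem 2, suppress the moves to the goal during the first round, and weight each outcome by its survival factors and its later probability of failure. There are three kinds of outcome.

- The round is never completed. The weight is at least $1/4\ge\frac34\lambda\beta^{j-J}$.
- The round is completed after at least one listed step is skipped. By induction, the weight is at least $\frac14\lambda\beta^{j-J-1}\ge\frac34\lambda\beta^{j-J}$.
- The round is completed with exactly the next $J$ steps. The weight is at least $\varphi\lambda\beta^{j-J}$, where $\varphi$ is the survival factor of the check.

If the next $J$ steps do not form a round, only the first two kinds occur, and $\frac34\lambda\ge\beta^J$ proves the claim.

If they do form a round, draw its check and count in advance, and use them as long as the plan executes those steps. Let $\varphi^*\le3/4$ be the resulting factor. Every outcome has weight at least $\varphi^*\lambda\beta^{j-J}$. The round does not pass every check, so the expected weight is at least $8^{-J}(1+\xi)\beta^{j-J}\ge\beta^j$. This proves the claim.

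Finally, $(1+y)^z\ge2^{yz}$ for $0\le y\le1$. Every acyclic plan with at most $z+m$ steps therefore fails with probability at least
$$\beta^{z+m}\ge8^{-z-m}\,2^{z\xi/(2J)}=2\cdot8^{-z}.$$
Its value is below $\theta$. ∎

## 3. Totally and Partially Ordered Plans

Theorem 3 relies on the ability of a plan to skip a step in the states where that step would do harm. Without this ability, no surplus is large enough.

**Theorem 10** *In flat domains with five states and five actions, it is NP-hard to distinguish the case in which some totally ordered plan of size $z$ has value greater than $1/2$ from the case in which every totally ordered plan, of any size, has value at most $1/2$. The same holds for partially ordered plans under the optimistic, pessimistic, and average interpretations.*

**Proof:** We reduce from DIGIT-SUM. The states are $q_0,q_1,q_2$, an absorbing goal state, and an absorbing dead state. The initial state is $q_0$. For $1\le j\le4$, action $j$ moves among $q_0,q_1,q_2$ according to
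$$\kappa\begin{pmatrix}1&\gamma_j&\gamma_j^2\\0&2&4\gamma_j\\0&0&4\end{pmatrix},$$
where $\kappa$ is a power of two small enough to make all row sums at most 1. The remaining probability is split equally between the goal and the dead state.

Apart from the factor $\kappa$, this matrix maps the row vector $(1,L,L^2)$ to $(1,\,2L+\gamma_j,\,(2L+\gamma_j)^2)$. After the actions $x_k,\dots,x_1$, the probabilities of $q_0,q_1,q_2$ are therefore $\kappa^k(1,L(x),L(x)^2)$.

Let $(f_0,f_1,f_2)=(\frac12-B^2,\,2B,\,-1)$, and choose a power of two $\epsilon$ with $\epsilon|f_i|\le1/2$ for all $i$. In $q_i$, the action finish leads to the goal with probability $\frac12+\epsilon f_i$, and to the dead state otherwise.

A plan without finish has value at most $1/2$. A plan whose first finish comes after $x_k,\dots,x_1$ has value
$$\tfrac12+\epsilon\kappa^k\left(\tfrac12-(L(x)-B)^2\right).$$
This exceeds $1/2$ exactly when $L(x)=B$. Taking $z=n+1$ proves the first statement.

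The second statement follows as in Theorem 13 of Littman et al. (1998). Every totally ordered plan is partially ordered, and no interpretation gives a partially ordered plan a higher value than its best linear extension. ∎

## 4. Conclusions

With a fixed number of states, the plan types of Littman et al. (1998) fall into three groups, assuming P ≠ NP. Looping plans can be optimized efficiently at their exact size. Acyclic plans need a surplus that is linear in the number of states, and that surplus is enough however long the plan is. For totally and partially ordered plans, no surplus is enough. Thus the NP-hardness of acyclic plan existence extends to five states, but with a fixed number of states it concerns only the last few steps of the size bound.

The algorithm is not practical as it stands, and two quantitative questions remain. The best constant in the surplus lies between $1/12$ and $1$, and we have not determined it. Theorem 9 shows that the exponent of the running time must grow with $d$ unless FPT = W[1], but it does not show that quadratic growth is necessary.

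## Appendix A. Complexity of DIGIT-SUM

The reduction uses the familiar device of packing polynomials into integers, so that an inner product appears as one block of bits in a product.

**Theorem 11** *It is NP-hard to distinguish DIGIT-SUM instances in which $L(x)=B$ for some word of length $n$ from instances in which $L(x)\ne B$ for every word.*

**Proof:** We reduce from SUBSET SUM (Karp, 1972), with positive items $\alpha_1,\dots,\alpha_q$ and positive target $\beta$. Choose $\omega$ so that $\sum_i\alpha_i$ and $\beta$ are both less than $2^\omega$. Put
$$\sigma=q\omega+1,\qquad n=\sigma+2q\omega,\qquad R=2^{2n+1},\qquad\Lambda=\sum_{j=1}^q\alpha_j2^{(q-j)\omega}.$$
Number bit positions from 0. The *item positions* are $\omega,2\omega,\dots,q\omega$. The *window* consists of the $\omega$ consecutive positions starting at $\sigma+q\omega$. Let $\mu$ be the integer whose ones are exactly at the item positions and in the window. Define
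$$\gamma_1=R^2+R+2^\sigma\Lambda,\qquad\gamma_2=R^2+R,\qquad\gamma_3=R^2-1,\qquad\gamma_4=R^2,$$
$$B=R^2(2^n-1)+R\mu+\beta2^{\sigma+q\omega}.$$

For a word $x$, let $X_j=\sum_{i:x_i=j}2^{i-1}$. These four integers have disjoint binary supports, and their sum is $2^{|x|}-1$. We have
$$L(x)-B=R^2\bigl(2^{|x|}-2^n\bigr)+R\,(X_1+X_2-\mu)+\bigl(2^\sigma\Lambda X_1-X_3-\beta2^{\sigma+q\omega}\bigr).$$
Let $E=\max(2^{|x|},2^n)-1$. Since $2^\sigma\Lambda<2^n$, the second and third terms have absolute values at most $RE$ and $2^nE$, respectively.

If $|x|\ne n$, the first term has absolute value at least $R^2E/2$, so it cannot be canceled. If $|x|=n$, the third term has absolute value less than $R$. Hence $L(x)=B$ if and only if
$$|x|=n,\qquad X_1+X_2=\mu,\qquad 2^\sigma\Lambda X_1=X_3+\beta2^{\sigma+q\omega}. \tag{8}$$

For a set $I\subseteq\{1,\dots,q\}$, let $X_I=\sum_{i\in I}2^{i\omega}$. Multiply $\Lambda$ by $X_I$ in base $2^\omega$. Each digit of the product is a sum of distinct items, so there are no carries. The digit of $2^{q\omega}$ is $\sum_{i\in I}\alpha_i$. Thus $2^\sigma\Lambda X_I$ is less than $2^n$, has no ones below position $\sigma$, and holds $\sum_{i\in I}\alpha_i$ in the window.

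Suppose that $\sum_{i\in I}\alpha_i=\beta$. Set $X_1=X_I$ and $X_2=\mu-X_I$, and let $X_3$ be $2^\sigma\Lambda X_I$ with its window cleared. These three integers have disjoint supports. Assigning the remaining positions below $n$ to $X_4$ gives a word that satisfies Equation 8.

Conversely, suppose that Equation 8 holds. Then $X_1$ is supported within $\mu$, and $X_3$ has no ones in the window. If $X_1$ had a one in the window, the left side of the last equation would be at least $2^{2\sigma+q\omega}=2^{n+1}$, while each term on its right side is less than $2^n$. So $X_1=X_I$ for some set $I$. Comparing the windows of the two sides gives $\sum_{i\in I}\alpha_i=\beta$. ∎

## References

Bell, P. C., & Semukhin, P. (2021). Decision questions for probabilistic automata on small alphabets. In *Proceedings of the 46th International Symposium on Mathematical Foundations of Computer Science*.

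Blondel, V. D., & Canterini, V. (2003). Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems, 36*(3), 231–245.

Downey, R. G., & Fellows, M. R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science, 141*(1–2), 109–131.

Ibarra, O. H., & Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM, 22*(4), 463–468.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum Press.

Littman, M. L., Goldsmith, J., & Mundhenk, M. (1998). The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research, 9*, 1–36.

Lusena, C., Goldsmith, J., & Mundhenk, M. (2001). Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research, 14*, 83–103.

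Papadimitriou, C. H., & Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research, 12*(3), 441–450.

Papadimitriou, C. H., & Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of Web sources. In *Proceedings of the 41st Annual Symposium on Foundations of Computer Science*, pp. 86–92.

Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press.

Rabin, M. O. (1963). Probabilistic automata. *Information and Control, 6*(3), 230–245.
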